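\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\title{A Short Proof that Subsidized Courts Learn the Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main guarantee of Hartline, Linna, Shan, and Tang: a common law system learns efficiently when individuals are subsidized, or compelled, to litigate at a suitable rate. The original proof shows that the number of precedents is concentrated. We use only that the cases' shares of the body of precedent add up to at most one. This bounds the error of a decision directly in terms of the expected number of precedents. The algorithms and the rates are the same as before, the constants are explicit, and two hypotheses of each theorem are dropped.
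\end{abstract}

\section{Introduction}

This paper revisits the model of \citet{HLST-22}, in which the law is learned from litigation. A case that goes to court is costly, but it leaves a precedent that makes later awards more accurate. A case that settles is free and leaves nothing. Individuals do not count the value of their precedent to others, so on their own they stop litigating too early.

The main theorem of \citet[Theorem~5.1]{HLST-22} is that random subsidies correct this. Suppose awards lie in $[0,\alpha]$ and court costs are i.i.d.\ with unknown mean $\bar c$. Over $T$ cases, their subsidy sampling algorithm has per-case regret $O(\alpha\sqrt{\bar c/T})$. Under a further condition on the costs, its subsidies are too small to make breaking the law profitable. A companion result (their Theorem~4.2) gives regret $O(\alpha\sqrt{\cmax/T})$ when individuals can be compelled to appear and costs are arbitrary up to $\cmax$.

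The difficulty in both results is that the squared error of an award scales with the reciprocal of the number of precedents, and this number is random. The original proofs apply a Chernoff bound at every time beyond a waiting period and take a union bound. They then analyze the loss conditional on the resulting event, and account separately for the waiting period and for the failure of the event.

We replace all of these steps by one line. If there are $S$ precedents, give each a share $1/S$. The shares add up to at most one. When cases are selected independently, taking the expectation of this statement yields $\E[S]\cdot\E[1/(1+S)]\le 1$. After that, the proofs only add up expectations. The hypotheses that paid for the waiting period and the failure event are no longer needed.

We also supply a step that the original analysis omits. Some individuals go to court even when their subsidy is zero, and their costs count toward the regret. A short counting argument bounds these costs.

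\paragraph{Related Works}
The model, both algorithms, and both rates are due to \citet{HLST-22}, and theirs are the only earlier proofs we know. Their subsidy distribution adapts the posted prices of \citet{ACHW-15}, who buy a data point of cost $c$ with probability proportional to $1/\sqrt{c}$. Their compelling algorithm is a form of epsilon-greedy exploration \citep{LS-20}. \citet{DSBC-25} study a different learning model of precedent, in which a litigator chooses cases in order to steer the law.

The inequality above is standard, and we claim no novelty for it. Its binomial case follows from a formula of \citet{CS-72}, and \citet[Lemma~4.1]{GKKW-02} use that case to handle random sample sizes in nonparametric regression. We derive it by the leave-one-out identity familiar from Poisson approximation \citep{Chen-75}. Our contribution is to observe that it suffices for the theorems, and to account for unsubsidized litigation.

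\paragraph{Organization}
Section~\ref{s:model} recalls the model and proves the error bound. Section~\ref{s:optional} bounds the cost of cases that need no subsidy. Section~\ref{s:compelled} treats compelled appearances. Section~\ref{s:incentivized} proves the main theorem and does not depend on Section~\ref{s:compelled}. The lower bound without intervention and the individual accuracy guarantee of \citet{HLST-22} are separate results, which we do not revisit.

\section{Model}\label{s:model}

This section states the model of \citet{HLST-22} and proves the one probabilistic lemma that we need.

\paragraph{Court Information}
An arbitrary sequence of cases $x_1,\dots,x_T\in\calX$ arrives online. The preferred awards are given by an unknown rule $f:\calX\to[0,\alpha]$. Hearing case $t$ in court reveals $y_t=f(x_t)+\eta_t$, where the $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent. Let $d_t\in\{0,1\}$ indicate that case $t$ is heard, and let $D_t=\{(x_i,y_i): i\le t,\ d_i=1\}$ be the precedents at time $t$.

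\paragraph{Decision Learning Algorithms}
A decision learning algorithm $\calL$ maps a dataset $D$ to a rule $\calL(D):\calX\to[0,\alpha]$. Case $t$ receives the award $\calL(D_t)(x_t)$, whether it is heard or settles. The algorithm comes with a known bound $err(\calL,D,x)$ on the root-mean-square error of $\calL(D)(x)$. This error is averaged over the noise, so the bound may depend on the cases in $D$ but not on their realized noise. For the empty dataset we take the trivial bound $\alpha$.

\begin{definition}
The algorithm $\calL$ is \emph{good} if there is a constant $C$ such that $err(\calL,D,x)\le C\sigma/\sqrt{|D|}$ for every nonempty dataset $D$ and every case $x$.
\end{definition}

We assume throughout that $\calL$ is good, and we put $\kappa=\max\{1,\,2C^2\sigma^2/\alpha^2\}$. Then for every $D$, empty or not,
\begin{equation}\label{eq:good}
err(\calL,D,x)^2\le \frac{\kappa\alpha^2}{1+|D|}.
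\end{equation}
The proofs of \citet{HLST-22} assume $\sigma\le\alpha$, in which case $\kappa=O(1)$.

\paragraph{Costs, Incentives, and Selection Algorithms}
Going to court costs individual $t$ an amount $c_t\in[\cmin,\cmax]$. A selection algorithm knows $\alpha$, $\cmin$, and $\cmax$, but not $c_t$. In the compelled model it sets $d_t$ itself. In the incentivized model it offers a subsidy $s_t\ge0$, and the individual goes to court exactly when
\[
c_t\le s_t+e_t,\qquad\text{where } e_t=2\,err(\calL,D_{t-1},x_t).
\]

\begin{definition}
A subsidy algorithm satisfies the \emph{ex ante deterrent constraint} if $\E[s_t-c_t-\calL(D_{t-1})(x_t)]\le 0$ for all $t\le T$.
\end{definition}

\paragraph{Regret}
The loss on case $t$ is the squared error of its award plus $c_td_t$. The regret $R_T$ is the expected total loss, minus the loss of an offline benchmark, divided by $T$. Write $\eps_t=\E[(\calL(D_t)(x_t)-f(x_t))^2]$, and note that $\eps_t\le\alpha^2$. The benchmark's loss is nonnegative, so
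\begin{equation}\label{eq:regret}
T R_T\le\sum_{t=1}^T\bigl(\eps_t+\E[c_td_t]\bigr).
\end{equation}
We will sum such terms using $\sum_{1\le k\le x}k^{-1/2}\le2\sqrt x$, which holds for all real $x\ge0$.

Neither selection algorithm below looks at the realized noise, and neither does $e_t$. The set of cases heard is therefore independent of the noise, as the next lemma requires.

\begin{lemma}\label{lem:share}
Suppose the set of cases heard is independent of the noise. If $b_1,\dots,b_t$ are independent $\{0,1\}$-valued random variables with $b_i\le d_i$ for all $i$, then
\[
\eps_t\cdot\sum_{i=1}^t\E[b_i]\le\kappa\alpha^2 .
\]
\end{lemma}

\begin{proof}
Let $S=b_1+\dots+b_t\le|D_t|$. Conditioning on the set of cases heard and applying \eqref{eq:good} gives $\eps_t\le\kappa\alpha^2\,\E[1/(1+S)]$. Since $b_i$ is independent of $S-b_i$,
\[
\sum_{i=1}^t\E[b_i]\;\E\Bigl[\frac1{1+S}\Bigr]
\le\sum_{i=1}^t\E[b_i]\;\E\Bigl[\frac1{1+S-b_i}\Bigr]
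=\E\Bigl[\sum_{i=1}^t\frac{b_i}{1+S-b_i}\Bigr]\le1.
\]
The last step holds because the sum inside the expectation has exactly $S$ nonzero terms, each equal to $1/S$.
\end{proof}

\section{Optional Court Appearances}\label{s:optional}

This section concerns individuals who need no subsidy. Call case $t$ \emph{voluntary} if it is heard and $c_t\le e_t$. The bound on $e_t$ shrinks as precedents accumulate, so voluntary litigation soon stops. This is the reason that subsidies are needed. It also keeps the cost of voluntary cases bounded.

\begin{lemma}\label{lem:voluntary}
Suppose $\cmin>0$. On every run of any selection algorithm, the voluntary cases have total court cost at most $8\kappa\alpha^2/\cmin$.
\end{lemma}

\begin{proof}
Let $B=2\alpha\sqrt\kappa$. If the $k$th case to be heard is voluntary, then by \eqref{eq:good} its cost is at most $B/\sqrt k$. Its cost is also at least $\cmin$, so $k\le(B/\cmin)^2$. Summing $B/\sqrt k$ over these $k$ gives at most $2B^2/\cmin$.
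\end{proof}

\section{Compelled Court Appearances}\label{s:compelled}

This section applies Lemma~\ref{lem:share} in its simplest setting, where the costs may be adversarial. The \emph{dynamic compelling algorithm} of \citet{HLST-22} does not know $T$. It sends each case $t$ to court independently with probability $p_t=\min\{1,\alpha/\sqrt{t\cmax}\}$.

\begin{theorem}\label{thm:compel}
Suppose $\calL$ is good, $T\ge2$, and $\cmax\ge\alpha^2\ln^2T/T$. Then the dynamic compelling algorithm has regret $R_T\le7\kappa\alpha\sqrt{\cmax/T}$.
\end{theorem}

\begin{proof}
The $p_i$ are non-increasing, so $\sum_{i\le t}p_i\ge tp_t$. Lemma~\ref{lem:share} with $b_i=d_i$ gives
\[
\eps_t+\E[c_td_t]\le\frac{\kappa\alpha^2}{tp_t}+\cmax p_t\le\frac{\kappa\alpha^2}{t}+(\kappa+1)\alpha\sqrt{\frac{\cmax}{t}}.
\]
By \eqref{eq:regret}, $TR_T\le\kappa\alpha^2(1+\ln T)+4\kappa\alpha\sqrt{\cmax T}$. Finally, $\alpha^2(1+\ln T)\le3\alpha^2\ln T\le3\alpha\sqrt{\cmax T}$.
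\end{proof}

This is Theorem~4.2 of \citet{HLST-22} without its hypotheses $\alpha\le\sqrt T$ and $\cmax\le T\alpha^2/\ln^4T$.

\section{Incentivized Court Appearances}\label{s:incentivized}

This section proves the main theorem. Here $\alpha\ge1$, $\cmin>0$, and the costs are i.i.d.\ with unknown mean $\bar c$, independent of the court information.

The \emph{subsidy sampling algorithm} of \citet{HLST-22} has two phases. Let
\[
t_0=\Bigl\lfloor\frac{\alpha^2}{\min\{1,\cmin\}}\Bigr\rfloor,
\qquad
a_t=\begin{cases}1&\text{if } t\le t_0,\\ \alpha&\text{if } t>t_0.\end{cases}
\]
For case $t$, the algorithm draws a fresh uniform $u_t\in(0,1]$ and forms the threshold $z_t=\min\{\cmax,\,a_t^2/(tu_t^2)\}$. Thus
\begin{equation}\label{eq:tail}
\Pr[z_t\ge c]=\min\Bigl\{1,\frac{a_t}{\sqrt{tc}}\Bigr\}\qquad\text{for }0<c\le\cmax .
\end{equation}
It offers $s_t=\max\{0,z_t-e_t\}$ if $z_t\ge\cmin$, and $s_t=0$ otherwise. This is the original subsidy distribution, specified by its tail instead of its density. Remark~\ref{rem:conventions} covers the boundary cases.

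\begin{theorem}\label{thm:main}
Suppose $\calL$ is good, $\alpha\ge1$, and the costs are i.i.d.\ with mean $\bar c$. If $\bar c\ge\alpha^6/T$ and $\cmin\ge\alpha^3/\sqrt{\bar cT}$, then the subsidy sampling algorithm has regret
\[
R_T\le16\kappa\,\alpha\sqrt{\bar c/T}.
\]
If $\cmax\le(\bar c/2)^2$, then the algorithm satisfies the ex ante deterrent constraint.
\end{theorem}

\begin{proof}
Let $b_t$ indicate that $c_t\le z_t$. The $b_t$ are independent, since $b_t$ depends only on $(c_t,u_t)$. If $b_t=1$, then $z_t\ge\cmin$ and so $s_t+e_t\ge z_t\ge c_t$. Hence $b_t\le d_t$. Also $s_t+e_t\le\max\{z_t,e_t\}$, so any case heard with $b_t=0$ is voluntary.

\emph{Court costs.} Lemma~\ref{lem:voluntary} bounds the cost of the voluntary cases. For the others, \eqref{eq:tail} and Jensen's inequality give
\[
\E[c_tb_t]\le\E\Bigl[c_t\cdot\frac{\alpha}{\sqrt{tc_t}}\Bigr]\le\alpha\sqrt{\bar c/t}.
\]

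\emph{Errors.} For $i>t_0$ we have $ic_i>\alpha^2$, so \eqref{eq:tail} and Jensen's inequality give $\E[b_i]=\E[\alpha/\sqrt{ic_i}]\ge\alpha/\sqrt{i\bar c}$. If $t>2t_0$, then at least half of the indices $i\le t$ exceed $t_0$, and Lemma~\ref{lem:share} gives
\[
\eps_t\le\frac{\kappa\alpha^2}{(t/2)\cdot\alpha/\sqrt{t\bar c}}=2\kappa\alpha\sqrt{\bar c/t}.
\]
If $t\le2t_0$, we use $\eps_t\le\alpha^2$. Substituting into \eqref{eq:regret},
\[
TR_T\le(4\kappa+2)\,\alpha\sqrt{\bar cT}+2t_0\alpha^2+8\kappa\alpha^2/\cmin .
\]
The hypotheses on $\bar c$ and $\cmin$ say that $\min\{1,\cmin\}\ge\alpha^3/\sqrt{\bar cT}$. So $t_0\alpha^2$ and $\alpha^2/\cmin$ are each at most $\alpha^4/\min\{1,\cmin\}\le\alpha\sqrt{\bar cT}$. The regret bound follows because $12\kappa+4\le16\kappa$.

\emph{Deterrence.} We have $s_t\le z_t$. We also have $a_t\le\sqrt t$, because $t>t_0$ implies $t>\alpha^2$. Therefore, if $\cmax\le(\bar c/2)^2$,
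\[
\E[s_t]\le\int_0^{\cmax}\Pr[z_t\ge c]\,dc\le\int_0^{\cmax}\frac{dc}{\sqrt c}=2\sqrt{\cmax}\le\bar c=\E[c_t].
\]
Awards are nonnegative, so the constraint holds.
\end{proof}

This is Theorem~5.1 of \citet{HLST-22} without its hypotheses $\alpha\le T^{1/6}$ and $\bar c\le T\alpha^2/\ln^4T$. Their statement calls the constraint ``interim,'' but the constraint that they define and prove is the ex ante one above.

\begin{remark}\label{rem:conventions}
The original description of the algorithm leaves three boundary cases open.
\begin{enumerate}
\item Its first-phase probability $1/\sqrt{tc}$ can exceed one. We cap it at one.
\item Its subsidy $z_t-e_t$ can be negative. We round it up to zero, as the model requires. The proof is unchanged if negative subsidies are allowed.
\item It can be read as skipping the first phase when $\cmin\ge\alpha^2$. Our regret bound covers that reading too, since the proof uses only that $a_t\le\alpha$, with equality for $t>t_0$. Deterrence needs the first phase, and the original proof also relies on it. Without that phase, the values $\alpha=10$, $\cmin=100$, $\bar c=200$, $\cmax=10^4$ give $\E[s_1]=1880>\bar c+\alpha$.
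\end{enumerate}
\end{remark}

\section{Conclusion}

The learning guarantees of \citet{HLST-22} for subsidized and compelled litigation need no concentration of the number of precedents. Under independent selection, the expected squared error of an award is at most $\kappa\alpha^2$ divided by the expected number of selected cases, and both regret bounds follow by summation. Like the original, this argument relies on an error bound that depends only on how many precedents there are. Extending it to settings where a precedent informs only similar cases is a natural next step.

\end{document}
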